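# ON THE RATE OF CONVERGENCE OF MINIMUM NORM SOLUTIONS OF FIRST KIND CONVOLUTION EQUATIONS WITH ALMOST DECREASING SPECTRUM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

### 1.1 The Problem and Its History

Let $I=[-1,1]$, and suppose that the left side of

$$u(t)=(Kz)(t)=\int_I K(t,s)z(s)\,ds \tag{1.1}$$

is known only on a set $\Delta=\{t_1<\dots<t_n\}\subset I$. Let $\mathcal H=H^m(I)$, $m\ge1$, and let $L_m$ be a linear differential operator of order $m$ with continuous coefficients and leading coefficient one. The norms of $L_2(I)$ and $H^j(I)$ are written $\|\cdot\|$ and $\|\cdot\|_j$.

Wahba [15, Theorem 4.1] determined the function $\hat z_0\in\mathcal H$ which fits the data with least $\|L_m\hat z_0\|$, and proved the error bound

$$|\hat z_0(s)-z(s)|\le\sigma(s)\,\|L_mz\|. \tag{1.2}$$

She expressed $\sigma$ through Gram matrices. It is the best constant in (1.2), that is (compare [5]),

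$$\sigma(s)=\sup\{|z(s)|:\ z\in\mathcal N,\ \|L_mz\|\le1\},\qquad \mathcal N=\{z\in\mathcal H:\ Kz=0\text{ on }\Delta\}. \tag{1.3}$$

We take (1.3) as the definition. In the statistical model of [15, Section 6], $\sigma^2(s)$ is the mean square prediction error.

At the end of Section 4 of [15] the question is left open whether $\sigma$ tends to zero at some rate as the mesh is refined. A hypothesis on $K$ is needed. For example, let $K(t,s)=(g(t)-s)_+$, with $g$ an increasing homeomorphism of $I$. Then $\mathcal N$ contains every smooth function supported between $g(t_i)$ and $g(t_{i+1})$ whose first two moments vanish, and convergence can be arbitrarily slow.

Wahba [16] and Nashed and Wahba [11] obtained rates for solutions satisfying a source condition, which depends on $K$. Cox [3] and Lukas [10] treated regularization with random noise.

The closest results for Sobolev classes concern operators which smooth by a finite order. Krebs, Louis and Wendland [8] give $L_2$ estimates in terms of the density of the data. Alberti, De Vito, Gariboldi and Gigante [1] study sampled convolutions on manifolds without boundary. Their bound for the solution needs a polynomial lower bound on the multipliers, and they point out that this excludes smooth kernels [1, Section 3.3]. In both papers the constants depend on the operator.

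### 1.2 Purpose of this Paper and Assumptions

We answer Wahba's question for a class of convolution kernels in which the degree of ill-posedness is unrestricted. Functions on $I$ are extended by zero, and capital letters denote Fourier transforms: $Z(\xi)=\int z(s)e^{-i\xi s}ds$. We suppose that $K(t,s)=k(t-s)$, where $k$ has Fourier transform $w$. Thus

$$(Kz)(t)=\frac1{2\pi}\int w(\xi)Z(\xi)e^{i\xi t}d\xi . \tag{1.4}$$

For $A\ge1$, let $\mathcal W_A$ be the class of even measurable $w\ge0$, not almost everywhere zero, such that $\int w(\xi)(1+|\xi|)^{-1}d\xi<\infty$ and

(a) $w(\eta)\le Aw(\xi)$ whenever $0<\xi\le\eta$;

(b) either $w$ is nonincreasing on $(0,\infty)$, or $\int_\xi^\infty w(\eta)\,d\eta/\eta\le Aw(\xi)$ for all $\xi\ge1$.

Since $|Z(\xi)|\le C\|z\|_1/(1+|\xi|)$, the functionals (1.4) are continuous on $H^1(I)$.

The class $\mathcal W_1$ consists of the nonincreasing spectra. It covers the Gaussian, Poisson, Matérn and sinc kernels of every width, and the kernels $|t-s|^{-\beta}$, $0<\beta<1$. Every even $w$ comparable to $(1+|\xi|)^{-\beta}$, $\beta>0$, lies in some $\mathcal W_A$.

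Put $t_0=-1$, $t_{n+1}=1$, and

$$h=\max_{0\le i\le n}(t_{i+1}-t_i),\qquad \delta=\max_{0\le i\le n}(\arccos t_i-\arccos t_{i+1}),\qquad \rho=\min(\delta,h^{2/3}).$$

Note that $h\le\rho$ when $\rho\le1$. The main result, Theorem 4.1, is that for $w\in\mathcal W_A$ and small $\rho$,

$$\sup_s\sigma(s)\le C\rho^{\,m-1/2},\qquad \|\sigma\|\le C\,(h^{m-1/2}+h^{2m/3}), \tag{1.5}$$

where $C$ depends only on $A$ and $L_m$. Together with the lower bounds of Theorem 6.1 this gives the following exact orders.

| Nodes | Kernels | $\sup_s\sigma(s)$ | $L_2$ norm of $\sigma$ |
|---|---|---|---|
| Chebyshev | each $w\in\mathcal W_A$ | $n^{-(m-1/2)}$ | $n^{-(m-1/2)}$ |
| equally spaced | worst $w\in\mathcal W_A$ | $n^{-(2m-1)/3}$, if $A\ge4$ | $n^{-\min(m-1/2,\ 2m/3)}$ |

No choice of $n$ linear measurements of $z$ improves the orders in the first row. The second row shows that the best uniform pointwise rate in terms of the mesh width has only two thirds of the expected exponent.

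The extremal kernels for the second row depend on $n$, and an individual kernel may converge faster. For $A<4$ we do not decide whether the pointwise exponent in that row is attained.

Section 2 contains lemmas on polynomials and on orthogonal complements. Section 3 applies them to (1.1), and Section 4 proves (1.5). Section 5 allows errors in the data and treats the regularized solution. Section 6 gives the lower bounds. Unless otherwise stated, $c$ and $C$ are positive constants depending at most on $A$ and $L_m$.

### 1.3 A Preliminary Theorem

The following standard estimate reduces the problem to showing that the elements of $\mathcal N$ oscillate.

**Theorem 1.1.** *There is an $N_0$, depending only on $L_m$, such that if $z\in\mathcal H$, $N\ge N_0$ and $N\|z\|\le\|z\|_1$, then*

$$\|z\|_m+N^m\|z\|+N^{m-1/2}\|z\|_\infty\le C\|L_mz\|.$$

*Proof.* We use the classical inequalities

$$\|z\|_1\le C\|z\|^{1-1/m}\|z\|_m^{1/m},\qquad \|z\|_\infty^2\le3\|z\|\|z\|_1,\qquad \|z\|_m\le C(\|L_mz\|+\|z\|). \tag{1.6}$$

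The first gives $\|z\|\le CN^{-m}\|z\|_m$, and then $\|z\|_1\le CN^{1-m}\|z\|_m$. For large $N$ the third gives $\|z\|_m\le C\|L_mz\|$. The second bounds $\|z\|_\infty$. ∎

## 2. Polynomial and Hilbert Space Lemmas

Let $I_i$ be the set of points of $I$ whose nearest node is $t_i$. Then $|I_i|\le2h$. Put $\|f\|_\Delta^2=\sum|I_i|\,|f(t_i)|^2$. Integrating $f'$, respectively $(f^2)'$, within each $I_i$ gives

$$\big|\|f\|-\|f\|_\Delta\big|\le\Big(\sum_i|I_i|^2\int_{I_i}|f'|^2\Big)^{1/2}\le2h\|f'\|, \tag{2.1}$$

$$\|f\|_\Delta^2\le\|f\|^2+4h\|f\|\|f'\|. \tag{2.2}$$

Let $I(\varepsilon)=[-1+\varepsilon,1-\varepsilon]$, with $L_2$ norm $\|\cdot\|_{(\varepsilon)}$. Let $\mathcal P_\ell$ be the polynomials of degree less than $\ell$. By expansion in Legendre polynomials, the maximum modulus of $p\in\mathcal P_\ell$ on an interval is at most $\ell$ times its root mean square there.

The first lemma is a familiar inequality of Marcinkiewicz–Zygmund type.

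**Lemma 2.1.** *If $\ell\delta$ is less than a small absolute constant, then $\|p\|\le2\|p\|_\Delta$ for $p\in\mathcal P_\ell$.*

*Proof.* For $x\in I_i$ we have $|I_i|\le2\delta(\sqrt{1-x^2}+2\delta)$. Legendre's equation gives $\|\sqrt{1-x^2}\,p'\|\le\ell\|p\|$, and $\|p'\|\le C\ell^2\|p\|$ by [6]. Now apply (2.1). ∎

The second lemma is a rough mean square version, for arbitrary nodes, of results of Coppersmith and Rivlin [2] and Rakhmanov [13] for equally spaced nodes. The cutoff function in its proof is that of Ehrenpreis (see [7, Section 1.4]).

**Lemma 2.2.** *There are absolute constants $C_1,C_2\ge1$ with the following property. If $\ell^{-3/2}\le\varepsilon\le1/2$ and $p\in\mathcal P_\ell$, then*

$$|p(\zeta)|\le e^{C_1\ell\sqrt\varepsilon}\|p\|_{(\varepsilon)}\qquad(\zeta\in\mathbb C,\ \operatorname{dist}(\zeta,I)\le\varepsilon). \tag{2.3}$$

*If also $\varepsilon\ge C_2(\ell h)^2$, then $\|p\|_{(\varepsilon)}\le2\|p\|_\Delta$.*

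*Proof.* On $I(\varepsilon)$ we have $|p|\le\ell\|p\|_{(\varepsilon)}$. By Bernstein's inequality for ellipses, this bound increases by a factor at most $(1+C\sqrt\varepsilon)^\ell$ within distance $2\varepsilon$ of $I(\varepsilon)$. Since $\log\ell\le4\ell^{1/4}\le4\ell\sqrt\varepsilon$, (2.3) follows.

Let $q=\lceil C_1\ell\sqrt\varepsilon\rceil$. Cauchy's estimate gives $|p^{(j)}|\le(q/\varepsilon)^je^q\|p\|_{(\varepsilon)}$ on $I$ for $j\le q$.

Let $\chi$ be the convolution of the indicator of $I(\varepsilon/2)$ with $q$ centered uniform densities of width $\varepsilon/q$. Then $0\le\chi\le1$, $\chi=1$ on $I(\varepsilon)$, $\chi=0$ outside $I$, and $|\chi^{(j)}|\le(2q/\varepsilon)^j$ for $j\le q$. The function $v=\chi p\in H^q(\mathbb R)$ satisfies $\|p\|_{(\varepsilon)}\le\|v\|$, so Leibniz's rule gives

$$\|v^{(q)}\|\le\sqrt2\,(3eq/\varepsilon)^q\|v\|.$$

By Plancherel's theorem and Hölder's inequality,

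$$\|v'\|\le\|v\|^{1-1/q}\|v^{(q)}\|^{1/q}\le(12q/\varepsilon)\|v\|.$$

If $C_2$ is large, then $2h\|v'\|\le\|v\|/2$. Hence (2.1) gives $\|v\|\le2\|v\|_\Delta\le2\|p\|_\Delta$. ∎

Lemma 2.2 gives little control over two end intervals of length $\varepsilon$. The next lemma measures what is lost with them. We write $L_2(I(\varepsilon))$ for the functions in $L_2(I)$ which vanish outside $I(\varepsilon)$.

**Lemma 2.3.** *Let $J$ be a positive integer and $0<\varepsilon\le1/4$. Let $W$ be even and locally integrable, with $W=1$ for $|\xi|>J$ and*

$$1\le W(\xi)\le C_0\,(e^2J/|\xi|)^{42J},\qquad0<|\xi|\le J. \tag{2.4}$$

*For $y\in L_2(I)$ put*

$$\|y\|_W^2=\frac1{2\pi}\int W|Y|^2,\qquad E(y)=\frac1{2\pi}\int_{-J}^JW|Y|^2 .$$

*If $y_1,y_2,\dots$ are $W$-orthonormal and $W$-orthogonal to $L_2(I(\varepsilon))$, then*

$$\sum_jE(y_j)\le C\varepsilon J,$$

*where $C$ depends only on $C_0$.*

*Proof.* We may use complex scalars. Since $W-1$ is nonnegative and integrable, $\|\cdot\|_W$ is equivalent to $\|\cdot\|$.

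Divide $I$ into $\nu$ cells of length $\eta=2/\nu$, and let $r=\lceil\varepsilon/\eta\rceil$. Let $S$ be the space of step functions on these cells, and $S'$ the subspace vanishing on the first and last $r$ cells. As $\eta\to0$, the $W$-orthogonal projection onto $S\ominus S'$ converges strongly to that onto $L_2(I)\ominus L_2(I(\varepsilon))$. It therefore suffices to bound the trace of the form $E$ on $S\ominus S'$ by $C\varepsilon J$ for all small $\eta$.

Associate with $y\in S$ the polynomial $P$ whose coefficients are $\sqrt\eta$ times the successive values of $y$. Let $\mu$ be normalized Lebesgue measure on the circle $\zeta=e^{i\theta}$, and let $\Gamma$ be the arc $|\theta|\le J\eta$. Periodization gives

$$\|y\|_W^2=\int|P|^2\omega\,d\mu,\qquad E(y)\le\int_\Gamma|P|^2\omega\,d\mu,$$

where

$$\omega(\theta)=1+\big(W(\theta/\eta)-1\big)\Big(\frac{\sin(\theta/2)}{\theta/2}\Big)^2,\qquad|\theta|\le\pi .$$

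In particular $\omega=1$ outside $\Gamma$, and $\omega(\theta)\le W(\theta/\eta)$.

Let $q_k$ be the orthonormal polynomials for $\omega\,d\mu$. The space $S'$ corresponds to the span of $\zeta^r,\dots,\zeta^{\nu-r-1}$. Adjoin the missing powers one at a time, first at the top and then at the bottom, and orthonormalize. Each new vector is a power of $\zeta$ times $q_k$ or its reversed polynomial, for some $k\ge\nu-2r\ge1/\eta$. It has modulus $|q_k|$ on the circle. There are $2r$ such vectors, so it is enough to prove

$$\int_\Gamma|q_k|^2\omega\,d\mu\le CJ\eta\qquad(k\ge1/\eta). \tag{2.5}$$

We use the Bernstein–Szegő theorem [14, Section 1.7]: $q_k$ has no zero on the circle, and $|q_k|^{-2}d\mu$ and $\omega\,d\mu$ give the same integral to every trigonometric polynomial of degree at most $k$.

Let $\chi$ be a real trigonometric polynomial of degree at most $1/(2\eta)$. Integrate the inequality $|q_k|^2\ge2\chi-\chi^2|q_k|^{-2}$ over the complement of $\Gamma$. This gives

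$$\int_{\Gamma^c}|q_k|^2d\mu\ge2\int_{\Gamma^c}\chi\,d\mu-\int\chi^2\omega\,d\mu .$$

Since $\int|q_k|^2\omega\,d\mu=1$, we obtain

$$\int_\Gamma|q_k|^2\omega\,d\mu\le\mu(\Gamma)+\int(1-\chi)^2d\mu+\int_\Gamma\chi^2\omega\,d\mu. \tag{2.6}$$

Put $D=21J$. Let $b_j$, $|j|\le1/(2\eta)$, be the numbers with least sum of squares such that $\sum b_jp(j\eta)=p(0)$ for all $p\in\mathcal P_D$. They are real and symmetric in $j$. As $\eta\to0$,

$$\eta^{-1}\sum b_j^2\longrightarrow\sup_{p\in\mathcal P_D}\frac{p(0)^2}{\int_{-1/2}^{1/2}p^2}=\sum_{j<D}(2j+1)P_j(0)^2\le CD,$$

where $P_j$ is the Legendre polynomial. For small $\eta$, therefore, $\sum b_j^2\le CJ\eta$ and $\sum|b_j|\le C\sqrt J$.

Take $\chi(\theta)=1-\sum b_je^{ij\theta}$. The first two terms on the right of (2.6) are then at most $CJ\eta$. Taylor's formula gives

$$|\chi(\eta\xi)|\le C\sqrt J\,\frac{(|\xi|/2)^D}{D!}\le C\sqrt J\Big(\frac{e|\xi|}{42J}\Big)^{21J}.$$

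By (2.4), $\chi^2\omega\le CJ(e^3/42)^{42J}\le C$ on $\Gamma$. This proves (2.5). ∎

## 3. Slowly Oscillating Functions and Their Data

### 3.1 Splitting the Data

For $z\in H^1(I)$ put

$$Q(z)=\langle Kz,z\rangle=\frac1{2\pi}\int w|Z|^2 .$$

This is positive if $z\ne0$, because $Z$ is entire.

Suppose that $\|z\|=1$ and $\|z\|_1\le N$. Let $J$ be an integer with $N\le J\le1/h$, and put

$$\gamma=(N/J)^{1/2},\qquad\ell=42J,\qquad\lambda=\sup_{\xi\ge J}w(\xi),\qquad Q=Q(z).$$

Write $u=Kz=u^<+u^>$, where the two terms come from $|\xi|\le J$ and $|\xi|>J$ in (1.4).

If $F$ is the Fourier transform of $z'\in L_2(I)$, then

$$i\xi Z(\xi)=F(\xi)-z(1)e^{-i\xi}+z(-1)e^{i\xi},\qquad|z(\pm1)|^2\le3N. \tag{3.1}$$

Consequently

$$\frac1{2\pi}\int_{|\xi|>J}|Z|^2\le C\gamma^2. \tag{3.2}$$

We always take $\gamma$ so small that the right side is at most $1/2$.

**Lemma 3.1.** *Let $w\in\mathcal W_A$. Then, with constants depending only on $A$:*

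*(i) $\lambda\le2AQ$, and $w(\xi)\le CQ\,(eJ/|\xi|)^\ell$ for $0<|\xi|\le J$;*

*(ii) there is a $p\in\mathcal P_\ell$ with $\|u^<-p\|_\infty\le CQe^{-\ell}$;*

*(iii) $\|u^>\|+\|u^>\|_\Delta\le C\gamma\lambda$.*

Part (i) rests on a lower bound for the truncated Fourier transform of the kind found by Lederman and Steinerberger [9]. We prove the form that is needed.

*Proof.* (i) We have $w\ge\lambda/A$ for $0<|\xi|\le J$, so (3.2) gives $Q\ge\lambda/(2A)$.

For $0<\Omega\le J$ let $R(\Omega)$ be the root mean square of $Z$ on $[-\Omega,\Omega]$. By (3.2), $R(J)\ge J^{-1/2}$. Let $D=20J$, and let $P\in\mathcal P_D$ be the Taylor polynomial of $Z$ at zero. Then $|Z(\xi)-P(\xi)|\le\sqrt2|\xi|^D/D!$. Chebyshev's growth inequality gives

$$\max_{[-J,J]}|P|\le(2J/\Omega)^D\max_{[-\Omega,\Omega]}|P|.$$

Therefore

$$R(J)\le\frac{\sqrt2J^D}{D!}+D\Big(\frac{2J}\Omega\Big)^D\Big(R(\Omega)+\frac{\sqrt2\,\Omega^D}{D!}\Big)\le D\Big(\frac{2J}\Omega\Big)^DR(\Omega)+3De^{-D}.$$

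The last term is less than $J^{-1/2}/2$. Hence

$$Q\ge\frac{w(\Omega)\,\Omega R(\Omega)^2}{\pi A}\ge\frac{w(\Omega)(\Omega/J)^{2D+1}}{4\pi AD^24^D}.$$

Since $2D+1\le\ell$ and $D^24^D\le Ce^\ell$, (i) follows.

(ii) Let $p$ be the Taylor polynomial of $u^<$ at zero. By (i), the error on $I$ is at most

$$\frac C{\ell!}\int_{-J}^Jw(\xi)|\xi|^\ell d\xi\le CQJ(e^2/42)^\ell\le CQe^{-\ell}.$$

(iii) The bound for $\|u^>\|$ follows from (3.2). For the discrete norm we split $u^>$ further.

The part $f$ coming from $J<|\xi|\le1/h$ satisfies $\|f\|+h\|f'\|\le C\gamma\lambda$. On $|\xi|>1/h$ insert (3.1). The part $f$ coming from $F$ satisfies $\|f\|+h\|f'\|\le2\lambda hN\le2\gamma\lambda$. By (2.1), both parts have discrete norm at most $C\gamma\lambda$.

The two remaining parts are, up to sign, $z(\pm1)g(t\mp1)$, where

$$g(x)=\frac1\pi\int_{1/h}^\infty w(\xi)\frac{\sin\xi x}\xi\,d\xi .$$

Since $Nh\le\gamma^2$, it suffices to show that $\|g(\cdot\mp1)\|_\Delta\le C\lambda\sqrt h$.

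If $w$ is nonincreasing, the second mean value theorem gives $|g(x)|\le C\lambda h/(h+|x|)$. This majorant changes by at most a factor two within distance $h$. Its discrete norm is thus bounded by twice its $L_2$ norm, which gives the claim.

Otherwise, split the integral over the intervals $[\xi_j,2\xi_j]$, where $\xi_j=2^j/h$ and $j\ge0$. The $j$th piece has $L_2(\mathbb R)$ norm at most $Cw(\xi_j)\xi_j^{-1/2}$, and its derivative has norm at most $Cw(\xi_j)\xi_j^{1/2}$. By (2.2), its discrete norm is at most $Cw(\xi_j)\sqrt h$. Conditions (a) and (b) give $\sum_jw(\xi_j)\le Cw(1/h)\le C\lambda$. ∎

### 3.2 A Stability Inequality

**Lemma 3.2.** *There are $c_0\in(0,1)$ and $C$, depending only on $A$, such that for $w\in\mathcal W_A$ and $z\in H^1(I)$,*

$$\rho\|z\|_1\le c_0\|z\|\quad\text{implies}\quad Q(z)\le C\|Kz\|_\Delta\|z\|.$$

*Proof.* Let $\|z\|=1$, $N=\|z\|_1$ and $J=\lceil MN\rceil$. We first choose the large constant $M$, and then the small constant $c_0$. In particular $J\le1/h$. Constants written $C$ in the estimates below do not depend on $M$.

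Since $e^{-\ell}\le\gamma$, Lemma 3.1 gives

$$\|u-p\|+\|u-p\|_\Delta\le C\gamma Q. \tag{3.3}$$

If $\rho=\delta$, then Lemma 2.1 applies when $c_0$ is small. It gives $Q\le\|u\|\le2\|u\|_\Delta+C\gamma Q$, which proves the assertion for large $M$.

Now let $\rho=h^{2/3}$. Put $W=1+w/Q$ on $[-J,J]$ and $W=1$ elsewhere. Then $\|z\|_W^2\le2$, and (2.4) holds by Lemma 3.1(i). Let $\varepsilon=c_1/J$. Write $z=z_0+z_1$, where $z_0$ is the $W$-orthogonal projection of $z$ onto $L_2(I(\varepsilon))$. By Lemma 2.3 we can fix $c_1\le1/4$, depending only on $A$, so that $E(z_1)\le1/4$. Schwarz's inequality then gives

$$\langle u^<,z\rangle\le\|u^<\|_{(\varepsilon)}\|z_0\|+Q\,E(z_1)^{1/2}\le\sqrt2\,\|u^<\|_{(\varepsilon)}+Q/2. \tag{3.4}$$

We have $\varepsilon\ge\ell^{-3/2}$ when $M$ is large. The condition $\varepsilon\ge C_2(\ell h)^2$ says that $J^3h^2$ is sufficiently small, and this holds when $c_0$ is small. Hence Lemma 2.2, Lemma 3.1(ii) and (3.3) give

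$$\|u^<\|_{(\varepsilon)}\le2\|u\|_\Delta+C\gamma Q.$$

Also $\langle u^>,z\rangle\le C\gamma Q$. Adding this to (3.4), we get

$$Q\le3\|u\|_\Delta+(\tfrac12+C\gamma)Q.$$

For large $M$ this is the assertion. ∎

### 3.3 The Number of Slowly Oscillating Null Functions

**Lemma 3.3.** *There are $c_2>0$ and $C$, depending only on $A$, with the following property. Let $w\in\mathcal W_A$ and $h^{-2/3}\le N\le c_2/h$. If $X$ is a subspace of $\mathcal N$ on which $\|z\|_1\le N\|z\|$, then $\dim X\le CN^3h^2$.*

*Proof.* Let $J=\lceil MN\rceil$ with $M$ large, and now put $\varepsilon=C_2(\ell h)^2$. Then $\varepsilon\ge1/\ell$. Once $M$ is fixed, take $c_2$ so small that $J\le1/h$, $\varepsilon\le1/4$ and $C_1\ell\sqrt\varepsilon\le J$.

Let $z\in X$ with $\|z\|=1$. Since $u$ vanishes on $\Delta$, Lemmas 3.1 and 2.2 give

$$\|p\|_{(\varepsilon)}\le C(\gamma\lambda+Qe^{-\ell}).$$

By (2.3),

$$Q\le\|u\|\le Ce^J(\gamma\lambda+Qe^{-\ell}).$$

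For large $M$ it follows that $Q\le Ce^J\lambda$. In particular $\lambda>0$, and $\|u^<\|_{(\varepsilon)}\le C\gamma\lambda$.

Put $W=Aw/\lambda$ on $[-J,J]$ and $W=1$ elsewhere. This weight is the same for all $z\in X$. It satisfies (2.4), by Lemma 3.1(i) and the bound just found for $Q$.

Decompose $z=z_0+z_1$ as in the preceding proof. By (3.2),

$$\|z_0\|_W^2=\langle z,z_0\rangle_W\le\Big(\frac A\lambda\|u^<\|_{(\varepsilon)}+C\gamma\Big)\|z_0\|\le C\gamma\|z_0\|_W .$$

Thus $\|z_0\|_W\le C\gamma$. It follows that $\|z_1\|_W\ge1-C\gamma$, and that the frequencies $|\xi|>J$ contribute at most $C\gamma^2$ to $\|z_1\|_W^2$.

For large $M$, the linear map $z\mapsto z_1$ is therefore injective on $X$, and $E(z_1)\ge\frac12\|z_1\|_W^2$ on its range. Lemma 2.3 gives $\dim X\le C\varepsilon J\le CN^3h^2$. ∎

## 4. The Rate of Convergence

**Theorem 4.1.** *There are $\rho_0>0$ and $C$, depending only on $A$ and $L_m$, such that the following hold for every $w\in\mathcal W_A$ and every set of nodes with $\rho\le\rho_0$.*

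*(i) For each $z\in\mathcal H$ the minimum norm solution $\hat z_0$ exists and is unique, and*

$$\|\hat z_0-z\|\le C\rho^m\|L_mz\|. \tag{4.1}$$

*(ii) The pointwise bound (1.2) holds, and*

$$\sigma(s)\le C\min\big(\delta^{\,m-1/2},\ h^{(2m-1)/3}\big),\qquad s\in I. \tag{4.2}$$

*(iii) In the mean,*

$$\int_I\sigma^2(s)\,ds\le C\big(h^{2m-1}+h^{4m/3}\big). \tag{4.3}$$

*Proof.* Since $Q(z)>0$ for $z\neq0$, Lemma 3.2 shows that $\|z\|_1\ge(c_0/\rho)\|z\|$ on $\mathcal N$. By Theorem 1.1,

$$\|z\|_m+\rho^{-m}\|z\|+\rho^{1/2-m}\|z\|_\infty\le C\|L_mz\|,\qquad z\in\mathcal N. \tag{4.4}$$

Thus $\mathcal N$ is a Hilbert space under the norm $\|L_mz\|$, and the projection theorem gives existence and uniqueness of $\hat z_0$. It also gives $z-\hat z_0\in\mathcal N$ and $\|L_m(z-\hat z_0)\|\le\|L_mz\|$. Now (i) and (ii) follow from (1.3) and (4.4).

For (iii), let $s_1\ge s_2\ge\dots$ be the singular values of the compact embedding of $\mathcal N$ in $L_2(I)$. Let $e_1,e_2,\dots$ be the corresponding orthonormal basis of $\mathcal N$. By (1.3), $\sigma^2(s)=\sum e_k(s)^2$, so that $\int\sigma^2=\sum s_k^2$.

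On the span $X_k$ of $e_1,\dots,e_k$ we have $\|z\|_m\le Cs_k^{-1}\|z\|$. By (1.6),

$$\|z\|_1\le N_k\|z\|\quad\text{on }X_k,\qquad N_k=Cs_k^{-1/m}.$$

By (4.4), we may take this constant so large that $N_k\ge h^{-2/3}$.

For $k\ge2$, some nonzero element of $X_k$ has mean zero on each of $k-1$ equal subintervals of $I$. Poincaré's inequality gives $k\le CN_k$, and this is trivially true for $k=1$.

We also have $k\le CN_k^3h^2$. If $N_k\le c_2/h$, this is Lemma 3.3. If $N_k>c_2/h$, it follows from $k\le CN_k$. Therefore

$$\sum_ks_k^2\le C\sum_{k\le1/h}(h^2/k)^{2m/3}+C\sum_{k>1/h}k^{-2m}\le C\big(h^{4m/3}+h^{2m-1}\big).\qquad∎$$

For the Chebyshev nodes $t_i=-\cos((2i-1)\pi/2n)$ we have $\delta=\pi/n$, and (4.2) gives $\sigma(s)\le Cn^{1/2-m}$.

## 5. Errors in the Data and the Choice of $\alpha$

Given data $\bar u=(u_1,\dots,u_n)$, let $\hat z_\alpha\in\mathcal H$ minimize

$$\|Kz-\bar u\|_\Delta^2+\alpha\|L_mz\|^2 .$$

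This is the regularized solution of [15, Theorem 4.1(i)] with $V^{-1}=\operatorname{diag}|I_i|$. It exists and is unique for $\alpha>0$ and $\rho\le\rho_0$, because by (4.4) the null space of $L_m$ meets $\mathcal N$ only in zero.

Let

$$\Lambda(N)=\inf\{Q(z):\ \|z\|=1,\ \|z\|_1\le N\}.$$

This is a stability constant of the undiscretized equation. The argument for (3.2) shows that $\Lambda(N)\ge w(CN)/(2A)$. The proof of Lemma 3.1(i), which does not involve the nodes, shows that $\Lambda(N)>0$ even when $w$ has compact support.

**Theorem 5.1.** *Let $w\in\mathcal W_A$, $\rho\le\rho_0$ and $\kappa,M>0$. Suppose that $\|L_mz\|\le M$ and $\|Kz-\bar u\|_\Delta\le\kappa$, and take $\alpha=\kappa^2/M^2$. Then for every $N$ with $N_0\le N\le c_0/\rho$,*

$$\|\hat z_\alpha-z\|+N^{-1/2}\|\hat z_\alpha-z\|_\infty\le C\Big(\frac M{N^m}+\frac\kappa{\Lambda(N)}\Big).$$

*Proof.* The minimum of the functional is at most $2\kappa^2$. Hence $f=\hat z_\alpha-z$ satisfies $\|Kf\|_\Delta\le3\kappa$ and $\|L_mf\|\le3M$.

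If $\|f\|_1\ge N\|f\|$, apply Theorem 1.1. Otherwise Lemma 3.2 gives $\Lambda(N)\|f\|^2\le Q(f)\le C\kappa\|f\|$, and (1.6) gives $\|f\|_\infty^2\le3N\|f\|^2$. ∎

## 6. Lower Bounds

**Theorem 6.1.** *There are $c>0$ and $n_0$, depending only on $L_m$, with the following properties.*

*(i) If $\mathcal N$ in (1.3) is the common null space of any $n$ linear functionals, then $\|\sigma\|\ge cn^{1/2-m}$.*

*Now let $n\ge n_0$ and $t_i=-1+(i-1)h$, where $h=2/(n-1)$.*

*(ii) There are an integrable $w\in\mathcal W_1$ and a nonzero $z\in\mathcal N$ with $\|z\|\ge ch^{2m/3}\|L_mz\|$. For this kernel, $\|\sigma\|\ge ch^{2m/3}$.*

*(iii) There is an integrable $w\in\mathcal W_4$ for which $\sigma(1/2)\ge ch^{(2m-1)/3}$.*

*Proof of (i).* Take $2n$ disjoint translates of a smooth bump of width $1/n$. On their span, $\|L_mz\|\le Cn^m\|z\|$. The intersection of this span with $\mathcal N$ contains $L_2$-orthonormal functions $f_1,\dots,f_n$. Hence $\sigma^2(s)\ge cn^{-2m}\sum f_j(s)^2$, and we integrate.

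*Proof of (ii) and (iii).* We construct a kernel $K_0$ and a function which is orthogonal to $\mathcal P_d$, but whose data for $K_0$ are those of a polynomial in $\mathcal P_d$. We then add to $K_0$ a nearly flat kernel which cancels these data.

Let $B\ge2$ be an absolute constant with $\frac B2\log\frac32\ge C_1+2$. Let $d$ be the least even integer with

$$d^{3/2}h\ge9B^2. \tag{6.1}$$

Thus $d$ is comparable to $h^{-2/3}$, and $n\le Cd^{3/2}$. Let $\Pi$ be the orthogonal projection of $L_2(I)$ onto $\mathcal P_d$.

We call a quantity *negligible* if it can be made $O(d^{-R})$, for any prescribed $R$, by retaining enough terms in (6.3) below. Only one value of $R$, depending on $m$, will be needed.

**Step 1. A function which is a polynomial except near the ends.** Let $\phi\ge0$ be smooth, even and supported in $[-\frac12,\frac12]$, with integral one and $\phi(0)>0$. Put $\phi_d(x)=d\phi(dx)$, $r=1-1/(2d)$, and

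$$y=d^{-3/2}\,\phi_d''*\big(P_d(\cdot/r)\,1_{[-r,r]}\big),$$

where $P_d$ is the Legendre polynomial. Then $y$ is smooth, even and supported in $I$. Both $y$ and $y''$ are orthogonal to $\mathcal P_d$. On $I(1/d)$, the function $y$ coincides with a polynomial $p_*\in\mathcal P_d$.

Since $P_d=O(d^{-1/2})$ both in $L_2(I)$ and uniformly on $[-\frac34,\frac34]$,

$$\|y\|_j=O(d^j)\ \text{ for each } j,\qquad|y(\tfrac12)|+|y''(\tfrac12)|=O(d^2). \tag{6.2}$$

The Fourier transform of $y$ is

$$Y(\xi)=\pm2rd^{-3/2}\xi^2\,\Phi(\xi/d)\,j_d(r\xi),$$

where $j_d(x)=(\pi/2x)^{1/2}J_\nu(x)$, $\nu=d+\frac12$, is the spherical Bessel function. On $[2,3]$ we have $\Phi\ge\cos\frac32>0$.

We use Debye's expansion [12, §10.19(ii)]. Put $\theta=\nu(\sqrt{x^2-1}-\arccos x^{-1})-\pi/4$. Uniformly on compact subsets of $x>1$,

$$J_\nu(\nu x)\sim\Big(\frac2{\pi\nu}\Big)^{1/2}(x^2-1)^{-1/4}\,\operatorname{Re}\Big[e^{-i\theta}\Big(1+\sum_{k\ge1}\nu^{-k}a_k(x)\Big)\Big],$$

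with smooth complex coefficients $a_k$. For $2d\le\xi\le3d$ this gives

$$Y=2\operatorname{Re}U+\text{negligible},\qquad U(\xi)=d^{-1/2}a(\xi/d)e^{-i\Theta(\xi)}. \tag{6.3}$$

Here $a$ and each of its derivatives are bounded uniformly in $d$, and $\operatorname{Re}a$ has one sign and is bounded away from zero. For large $d$ the phase satisfies

$$\Theta'(\xi)=\sqrt{r^2-\nu^2/\xi^2}\in[0.8,1],\qquad\Theta^{(j)}=O(d^{1-j}).$$

Integration by parts shows that $\int_{2d}^{3d}U^2=O(1/d)$. Hence $\int_{2d}^{3d}Y^2\ge c$, and

$$\|y-y''\|\ge cd^2. \tag{6.4}$$

**Step 2. The kernel $K_0$.** Fix a smooth function $\tau$ supported in $(2,3)$, with $0\le\tau\le1/4$. Take $\tau\equiv0$ for (ii) and $\tau\not\equiv0$ for (iii). For $\xi>0$ define

$$V=\tau(\xi/d)e^{i(\Theta+\xi/2)},\qquad w_1=\frac{1+V+\bar V}{1-|V|^2},\qquad G=-2\operatorname{Re}(VU),$$

with $V=G=0$ outside $[2d,3d]$. Extend $w_1$ and $G$ evenly. Then $\frac12\le w_1\le\frac85$.

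Let $K_0$ have the spectrum $w_0=w_1/(1+\xi^2)$. In case (ii), $w_0\in\mathcal W_1$. In case (iii), $w_0\in\mathcal W_4$, because $\int_\xi^\infty\eta^{-3}d\eta\le(1+\xi^2)^{-1}$ for $\xi\ge1$. In both cases $K_0$ is bounded from $L_2(\mathbb R)$ to $L_\infty(\mathbb R)$, uniformly in $d$.

The inverse Fourier transform of $G$ is

$$g(x)=-\frac{\sqrt d}\pi\sum_\pm\operatorname{Re}\int\tau(\eta)a(\eta)e^{id\eta(1/2\pm x)}d\eta .$$

Its $j$th derivative has $L_2(\mathbb R)$ norm $O(d^j)$, and has negligible $L_2$ norm on $|x|\ge2/3$. In case (iii), $|g(\frac12)-g''(\frac12)|\ge cd^{5/2}$, since at $x=\frac12$ one of the two integrals does not oscillate and the other is negligible.

Let $z^0$ be the restriction to $I$ of $(y+g)-(y+g)''$. By (6.2) and (6.4),

$$\|z^0\|_m\le Cd^{m+2},\qquad\|z^0\|\ge cd^2\ \text{ in case (ii)},\qquad|z^0(\tfrac12)|\ge cd^{5/2}\ \text{ in case (iii)}. \tag{6.5}$$

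We claim that

$$\|K_0z^0-y\|_\infty\quad\text{and}\quad\|\Pi z^0\|_m\quad\text{are negligible}. \tag{6.6}$$

Restriction to $I$ has a negligible effect, so for the first assertion we must invert $w_1(Y+G)-Y$. Multiplying out gives the identity

$$w_1(U-VU)-U=\frac{(\bar V-V^2)U}{1-|V|^2}.$$

The two terms on the right have smooth amplitudes supported in $(2d,3d)$. Their phases are $-(2\Theta+\xi/2)$ and $\Theta+\xi$, whose derivatives are at least $1.8$ in modulus. Adding $\pm\xi t$ with $|t|\le1$ leaves these derivatives bounded away from zero. Repeated integration by parts, together with (6.3), proves the first assertion.

For the second assertion only $g-g''$ matters. Let $\chi$ be a fixed smooth function equal to one on $[-\frac23,\frac23]$ and supported in $[-\frac34,\frac34]$. Let $T_j(x)=\cos(j\arccos x)$ with $j<d$. On the support of $\chi$, the derivative of $j\arccos x$ is at most $1.6d$ in modulus. Hence the Fourier transform of $\chi T_j$ is negligible for $2d\le|\xi|\le3d$.

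It follows that $\int_I(g-g'')T_j$ is negligible. A polynomial in $\mathcal P_d$ of unit norm has Chebyshev coefficients $O(d)$, so $\|\Pi z^0\|$ is negligible. Markov's inequality completes the proof of (6.6).

**Step 3. The nodes near the ends.** Let $b=\lfloor\sqrt d/B\rfloor$ and $S(x)=T_b(x+b^{-2})$. On $[-1,1-b^{-2}]$ we have $|S|\le1$. On $[1-b^{-2},1]$ we have $1\le S\le3$ and $S'\ge b^2$. In particular $S\ge3/2$ on $[1-1/d,1]$.

Let $\Delta'$ be the set of nodes greater than $1-b^{-2}$, and let $k+1$ be their number. By (6.1), $k\le1/(b^2h)\le\sqrt d/8$ for large $d$. For each node $t_i>1-1/d$ put

$$p_i(x)=\Big(\frac{S(x)}{S(t_i)}\Big)^{\lfloor d/2b\rfloor}\prod_{t_j\in\Delta',\,j\ne i}\frac{S(x)-S(t_j)}{S(t_i)-S(t_j)} .$$

Its degree is at most $d/2+bk<d$. It equals one at $t_i$ and vanishes on the rest of $\Delta'$.

Since $|S(t_i)-S(t_j)|\ge b^2h|i-j|$, the denominator of the product is at least $(b^2h/2)^kk!$ in modulus. At the nodes outside $\Delta'$, therefore,

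$$|p_i|\le\Big(\frac23\Big)^{\lfloor d/2b\rfloor}\frac{(8/b^2h)^k}{k!}\le\frac32\,e^{-(C_1+1)\sqrt d}.$$

Define $p_i$ for $t_i<-1+1/d$ by reflection.

By (2.3) and (6.2), $|y-p_*|\le Ce^{C_1\sqrt d}$ on $I$. Hence the polynomial

$$p^0=p_*+\sum_{|t_i|>1-1/d}(y-p_*)(t_i)\,p_i\in\mathcal P_d$$

differs negligibly from $y$ at every node.

**Step 4. Removing the negligible errors.** For $z\in\mathcal H$ with $\Pi z=0$, and $p\in\mathcal P_d$, let

$$\Psi(z,p)=\big((K_0z-p)(t_j)\big)_{j=1}^n .$$

By Steps 2 and 3, $\Psi(z^0-\Pi z^0,p^0)$ is negligible. We construct a right inverse of $\Psi$.

For $1<i<n$ let $f_i(x)=\phi(d^7(x-t_i))/\phi(0)$ and $v_i=f_i-f_i''$. If $p\in\mathcal P_d$ has unit norm, then $\|p-p''\|_\infty\le2d^5$. Integration by parts gives $\|\Pi v_i\|\le Cd^{-2}$. Also, $K_0v_i-f_i$ has Fourier transform $(w_1-1)F_i$, so it is uniformly $O(d^{-6})$.

Thus $\Psi(v_i-\Pi v_i,0)$ differs from the $i$th coordinate vector by $O(d^{-2})$ in each entry. For $i=1$ and $i=n$ the same is true of $\Psi(0,-p_i)$. Since $nd^{-2}\to0$, the matrix formed by these $n$ vectors has a bounded inverse in the maximum norm.

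The $H^m$ norms of the functions $v_i-\Pi v_i$ are bounded by a power of $d$ depending only on $m$. So $\Psi$ is onto, and a negligible residual can be removed by a negligible change of $z$ in $\mathcal H$. For large $n$ we obtain $z^1\in\mathcal H$ and $p^1\in\mathcal P_d$ with

$$\Pi z^1=0,\qquad K_0z^1=p^1\ \text{ on }\Delta,\qquad\|z^1-z^0\|_m\le1. \tag{6.7}$$

**Step 5. Cancelling the polynomial.** We use the fact that increasingly flat kernels behave like polynomials, as in Driscoll and Fornberg [4]. Fix $n$. For $0<\beta<1$ let

$$w=w_0+\pi\beta^{-2d}\,1_{[-\beta,\beta]} .$$

This belongs to $\mathcal W_1$ in case (ii) and to $\mathcal W_4$ in case (iii).

Put $e_l^\beta(t)=\sqrt{2l+1}\,\beta^{-l}j_l(\beta t)$. As $\beta\to0$, this function converges uniformly on $I$ to a nonzero multiple of $t^l$. By the addition theorem for spherical Bessel functions [12, §10.60(i)], the kernel added to $K_0$ is

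$$\beta^{1-2d}\,\frac{\sin\beta(t-s)}{\beta(t-s)}=\sum_{l\ge0}\beta^{2l+1-2d}e_l^\beta(t)e_l^\beta(s).$$

Since $|j_l(x)|\le|x|^l/(2l+1)!!$, the terms with $l\ge d$ form a kernel $E_\beta$ which is uniformly $O(\beta)$.

Define $\Psi_\beta:\mathcal H\times\mathbb R^d\to\mathbb R^d\times\mathbb R^n$ by

$$\Psi_\beta(z,x)=\Big(\big(\langle z,e_l^\beta\rangle-\beta^{2d-2l-1}x_l\big)_{l<d},\ \ \big(K_0z+E_\beta z+\sum_{l<d}x_le_l^\beta\big)\Big|_\Delta\Big).$$

If $\Psi_\beta(z,x)=0$, then $z$ belongs to the space $\mathcal N$ for the spectrum $w$.

As $\beta\to0$, $\Psi_\beta$ converges in norm to an operator $\Psi_0$, which is onto because $\Psi$ is onto. By (6.7), the null space of $\Psi_0$ contains a vector $v$ with first component $z^1$. Let $H$ be a bounded right inverse of $\Psi_0$. For small $\beta$ the vector

$$v-H(\Psi_\beta H)^{-1}\Psi_\beta v$$

lies in the null space of $\Psi_\beta$, and it tends to $v$ as $\beta\to0$.

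Hence, for small $\beta$, there is a $z\in\mathcal N$ with $\|z-z^0\|_m\le2$. By (6.5), $\|z\|\ge cd^{-m}\|L_mz\|$ in case (ii), and $|z(\frac12)|\ge cd^{1/2-m}\|L_mz\|$ in case (iii). Finally, $d$ is comparable to $h^{-2/3}$, and $|z(s)|\le\sigma(s)\|L_mz\|$ by (1.3). This proves both assertions. ∎
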